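# The Price of Dependence in Reliability Acceptance Sampling with Ageing Competing Risks under Interval Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much dependence among competing failure modes can increase the size of a reliability acceptance sampling plan. The $J\ge2$ potential failure times may have any copula. We assume only that, for a known $\gamma>0$, each marginal cumulative hazard divided by $t^\gamma$ is nondecreasing. The producer's and consumer's risks are fixed below $1/2$.

We first prove a sharp lower bound $I_J$ on the Fisher information for scale, and construct a model with Weibull margins that attains it. Suppose that a rejectable lot has all lifetimes divided by $d$. As $d\downarrow1$, the worst-case sample size for a known nominal law is then asymptotically $1/I_J$ times that for independent Weibull modes of shape $\gamma$. This factor is about $1.57$ for two modes and is asymptotic to $(\log J)^2/(4\pi^2)$. The same factor applies when an unknown law, with scale in a given bounded range, is compared with a reference lot.

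We then suppose that neither a nominal law nor a reference lot is available. Some scale-equivariant life characteristic can be certified with $M$ prefixed inspections if and only if $d^{\gamma M}>J$. Letting $d\downarrow1$ and then $J\to\infty$, the smallest sample-size factor over all such characteristics is asymptotic to $(\log J)^2/\pi^2$. All upper bounds are achieved with interval-censored data.

## 1. Introduction

A manufacturer and a buyer who agree on a life test must decide how many units to test and how often to inspect them. When continuous monitoring is impractical, a common choice is progressive Type-I interval censoring (henceforth, PIC-I), in which failures are counted at prefixed times and some survivors may be withdrawn (Aggarwala, 2001). Huang and Wu (2008) developed reliability acceptance sampling plans (henceforth, RASPs) under this scheme for exponential lifetimes.

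Most products can fail in several ways, and the failure modes need not be independent. Das, Roy and Pradhan (2024) obtained PIC-I plans for Weibull modes that share a gamma frailty. In their numerical experiment, the sample size roughly doubles as the frailty variance rises from 0 to 1. They propose copula models as the next case to study. Their findings raise a question that no single copula family can settle: **how expensive can dependence be?** The question matters because competing risks data do not identify the copula without further assumptions (Tsiatis, 1975).

For independent modes there is a classical theory. The class of distributions with increasing failure rate average (henceforth, IFRA) is closed under the formation of coherent systems with independent components (Birnbaum, Esary and Marshall, 1966). Doksum (1967, 1969) showed that the exponential distribution is least favourable for two-sample scale tests in this class. Barlow and Gupta (1966) gave distribution-free sampling plans under ageing assumptions. These results do not cover dependent modes, because the system lifetime need not then be IFRA.

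Under arbitrary dependence, the attainable distributions of a minimum or maximum with a given common margin are known (Rychlik, 1993). Cattaneo, Masini and Underwood (2025) used this description to obtain sharp anti-concentration inequalities. Torrado (2026) studied the effect of the copula on system reliability. To our knowledge, the worst-case information, sample size and number of inspections have not been determined.

In this article, we allow every copula and require only that each mode ages at least as fast as a Weibull law of a known shape $\gamma$. We make three contributions.

First, we find the exact minimum $I_J$ of the Fisher information for scale, for every number $J\ge2$ of modes.

Second, we show that $1/I_J$ is the exact worst-case inflation of the sample size as the common discrimination ratio $d$ tends to 1. This holds when the nominal law is known. It also holds when the law is unknown, its scale lies in a given bounded range, and a reference lot is tested alongside. The latter result is a counterpart of Doksum's theorem for dependent competing risks.

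Third, we treat contracts that specify one life characteristic and nothing else about the law. With the best choice of characteristic, the least number of prefixed inspections is exactly $\lfloor\log J/(\gamma\log d)\rfloor+1$, for every $d>1$. As $d\downarrow1$ and then $J\to\infty$, the least number of units is four times the worst-case number for a known law.

Several of our tools are classical. The variational method and the tangent-shaped score come from Huber (1964, 1974). The squared-sine density minimizes information on an interval (Huber, 1974; Bickel, 1981). The idea of choosing a location measure by how well it can be estimated is due to Bickel and Lehmann (1975). Our lower bounds use two-point testing arguments in the manner of Donoho and Liu (1991).

Section 2 sets up the framework, and Section 3 constructs the least favourable model. Section 4 develops the RASPs for a known law and for a reference lot. Section 5 treats absolute specifications. Section 6 gives numerical values, and Section 7 concludes. The proofs are in the appendices.

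## 2. General Framework

We describe the model and the acceptance problems in §2.1, and the lifetime distributions that the model can produce in §2.2.

### 2.1 Model and Sampling Plans

Let $X_1,\dots,X_J$ be positive, finite potential failure times with joint law $P$, where $J\ge2$. A unit fails at time $T=\min_jX_j$. The cause $C$ is the minimizing index, with ties broken uniformly at random. Write $F_T$ for the c.d.f. of $T$ and $\Lambda_j(t)=-\log P(X_j>t)\in[0,\infty]$.

**Ageing Condition.** For a known $\gamma>0$ and every $j$, the function $\Lambda_j(t)/t^\gamma$ is nondecreasing on $(0,\infty)$.

Let $\mathcal P_J$ be the class of all joint laws satisfying this condition. It contains every copula combined with Weibull margins of arbitrary scales and of shapes at least $\gamma$. For $\gamma=1$, it is the class of all laws with IFRA margins. We write $sP$ for the law of $(sX_1,\dots,sX_J)$ and put
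$$\tau(P)=\inf\{t:\max_j\Lambda_j(t)\ge1\}\in(0,\infty).$$
This is the characteristic life of the weakest mode.

A *plan* puts a fixed number $n$ of independent units on test and inspects them at prefixed times $L_1<\dots<L_M$. Each inspection records the new failures by cause, after which randomly chosen survivors may be withdrawn. The lot is accepted or rejected by any rule based on these data, possibly randomized.

Fix $\alpha,\beta\in(0,1/2)$. A plan is *valid* if it rejects with probability at most $\alpha$ throughout $H_0$ and accepts with probability at most $\beta$ throughout $H_A$. For a discrimination ratio $d>1$, we consider three problems.

**(A) Known nominal law.** For a given $P\in\mathcal P_J$, the lot has law $P$ under $H_0$ and $d^{-1}P$ under $H_A$.

**(B) Reference lot.** We test $n$ units from each of two lots. The reference lot has an unknown law $P\in\mathcal P_J$ with $\tau(P)\in[\tau_-,\tau_+]$, where $0<\tau_-<\tau_+<\infty$ are given. The submitted lot has law $P$ under $H_0$ and $d^{-1}P$ under $H_A$.

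**(C) Absolute specification.** A *life characteristic* is a positive, finite functional $\theta$ of the law of $T$ such that $\theta(sP)=s\theta(P)$. The lot has an unknown law $P\in\mathcal P_J$. We test $H_0:\theta(P)\ge\theta_0$ against $H_A:\theta(P)\le\theta_0/d$.

Let $n_A(P,d)$, $n_B(d)$ and $n_C(\theta,d)$ be the least $n$ for which a valid plan exists, with no restriction on $M$. Let $z_\alpha$ be the upper $\alpha$-point of the standard normal law, and put
$$\Delta=\gamma\log d,\qquad \ell=\log J,\qquad z=z_\alpha+z_\beta,\qquad n_0=z^2/\Delta^2 .$$

Finally, let $Y=\gamma\log T$. If $Y$ has an absolutely continuous density $f$, define $I(P)=\int f'^2/f$. Otherwise, set $I(P)=\infty$.

Independent Weibull modes of shape $\gamma$ have $I(P)=1$. With continuous monitoring and $d\downarrow1$, they require asymptotically $n_0$ units in Problem A. They require $2n_0$ units per lot in a two-lot comparison with unknown scale. These are our benchmarks.

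### 2.2 Attainable Lifetime Distributions

The first lemma records the part of the ageing property that survives arbitrary dependence.

**Lemma 1.** *Let $P\in\mathcal P_J$ and $U=(T/\tau(P))^\gamma$.*

*(i) $P(U\le u)\le J(1-e^{-u})$ for $0<u<1$, and $P(U>u)\le e^{-u}$ for $u\ge1$.*

*(ii) $F_T(r^{1/\gamma}t)\ge1-(1-F_T(t)/J)^r$ for $t>0$ and $r\ge1$.*

The second lemma supplies the models for our lower bounds. Part (i) is the known construction for a given common margin (cf. Rychlik, 1993).

**Lemma 2.** *(i) Let $G$ and $G_0$ be c.d.f.s on $(0,\infty)$ with $G\le G_0$ and $dG_0\le J\,dG$. Then some exchangeable law has margins $G$ and $F_T=G_0$.*

*(ii) Every probability law on $[1,J]$ is the law of $T^\gamma$ for an exchangeable member of $\mathcal P_J$.*

*(iii) The same holds for the law with mass $v$ at $1$ and mass $1-v$ at $r>1$, provided that $(1-v/J)^r\ge1-v$.*

**Proof.** Both lemmas are proved in Appendix A.

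In an exchangeable model, $C$ is uniform and independent of $T$. The causes therefore carry no information for distinguishing such models.

## 3. Least Favourable Model

We find the minimum information for each $J$ in §3.1, and its behaviour for large $J$ in §3.2.

### 3.1 A Sharp Information Inequality

For $0<c<\sqrt3$, put $u_\pm=2\pm\sqrt{3-c^2}$ and
$$\Theta_c(u)=2\arctan\frac{u-1}{c}-c\log u,\qquad N_c(u)=ue^{-u}\{c^2+(u-1)^2\}.$$
Consider the following equations in $(a,b,c)$, subject to $0<a\le u_-$ and $b\ge u_+$:
$$\Theta_c(a)=\Theta_c(b),\tag{1}$$
$$JN_c(a)=N_c(b),\tag{2}$$
$$c^2\{1-J(1-e^{-a})-e^{-b}\}=\tfrac12N_c(b)\log\frac ba+Ja(1-a)e^{-a}+b(b-1)e^{-b}.\tag{3}$$

Let $g(y)=\exp(y-e^y)$ be the density of the logarithm of a standard exponential variable. Given a solution, define
$$\psi(y)=\begin{cases}c\tan\dfrac{\Theta_c(a)+cy}{2},&a\le e^y\le b,\\[6pt] e^y-1,&\text{otherwise,}\end{cases}
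\qquad
f_*(y)=\begin{cases}Jg(y),&e^y<a,\\[2pt] \dfrac{N_c(b)}{c^2+\psi(y)^2},&a\le e^y\le b,\\[8pt] g(y),&e^y>b.\end{cases}\tag{4}$$
In the left tail of $f_*$, the failures due to different modes are mutually exclusive events. In the right tail, all modes fail together.

**Lemma 3.** *For every $J\ge2$, equations (1)–(3) have a solution in the stated range. For any such solution, the following hold.*

*(i) We have $a<1$, and $f_*$ is a positive, continuously differentiable probability density with $-f_*'/f_*=\psi$.*

*(ii) There is an exchangeable $P_*\in\mathcal P_J$ with margins $P_*(X_j>t)=\exp(-t^\gamma)$ under which $Y$ has density $f_*$.*

**Proof.** See Appendix B.

With $H(u)=e^{-u}(u^2-2u-1+c^2)$, define
$$I_J=c^2-J\{H(0)-H(a)\}-H(b).\tag{5}$$
Let $\psi_K(y)=\psi(\max\{-K,\min(y,K)\})$, which is bounded, nondecreasing and Lipschitz. The next lemma is the main step. It allows the lifetime to be perturbed, which lets us pass to interval-censored data later.

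**Lemma 4.** *For every $\varepsilon>0$ there are $K,h>0$, depending only on $J$ and $\varepsilon$, with the following property. If $P\in\mathcal P_J$ and $\widetilde Y$ is an atomless random variable with $|\widetilde Y-\gamma\log(T/\tau(P))|\le h$, then*
$$E\bigl[2\psi_K'(\widetilde Y)-\psi_K(\widetilde Y)^2\bigr]\ge I_J-\varepsilon .$$

**Theorem 1.** *For every $J\ge2$,*
$$\min_{P\in\mathcal P_J}I(P)=I(P_*)=I_J>0 .$$

**Proof.** Lemma 4 and Theorem 1 are proved in Appendix C.

In particular, (5) does not depend on which solution is used. Since $P_*$ has Weibull margins, $I_J$ is also the minimum over all copulas with identical Weibull margins of shape $\gamma$.

### 3.2 Many Failure Modes and Frailty Models

**Theorem 2.** *(I) For every $J\ge2$, we have $1/I_J\ge(\log J)^2/(4\pi^2)$. The ratio of the two sides tends to 1 as $J\to\infty$.*

*(II) There are shared frailty models $P^{(J)}\in\mathcal P_J$, with unconditional Weibull margins of shape $\gamma$, such that $I(P^{(J)})/I_J\to1$.*

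**Proof.** See Appendix D.

Thus a single shared frailty, with a suitable distribution, is asymptotically as costly as any form of dependence.

## 4. Development of Sampling Plans

An information inequality alone does not give a sample size that works uniformly over $\mathcal P_J$. The class contains discrete and singular laws, and the worst law may change with $d$. The following theorem covers all of them.

**Theorem 3.** *Fix $J\ge2$. Then*
$$\lim_{d\downarrow1}\ \sup_{P\in\mathcal P_J}\frac{n_A(P,d)}{n_0}=\lim_{d\downarrow1}\frac{n_B(d)}{2n_0}=\frac1{I_J}.$$
*The lower bounds hold even if all failure times and causes are observed exactly. For all $d$ close enough to 1, any factor larger than $1/I_J$ is achieved by plans that use geometrically spaced inspections, make no intermediate withdrawals and ignore the causes. In Problem A, the number of inspections can be bounded independently of $P$ and $d$. In Problem B, $O(1/\Delta)$ inspections suffice.*

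**Proof.** See Appendix E.

Algorithm 1 gives the plan for Problem A. Appendix E shows that it is valid for all $d$ below a threshold that does not depend on $P$.

**Algorithm 1: Determination of the inspection times, sample size and acceptance limit**

1. Solve (1)–(3). Fix $0<\varepsilon<I_J/3$, put $I=I_J-2\varepsilon$, and take $K,h$ from Lemma 4.
2. For a phase $x\in[0,h)$, use the inspection times $\tau(P)e^{y/\gamma}$ with $y\in(x+h\mathbb Z)\cap[-K-h,K]$.
3. Give the score $\psi_K(y)$ to a unit first found failed at inspection $y$. Give the score $\psi(K)$ to a unit that survives the test.
4. Compute the mean scores $e_0$ and $e_1$ under $H_0$ and $H_A$, and the mean squared score $q$ under $H_0$. Choose $x$ so that $2(e_0-e_1)/\Delta-q\ge I$.
5. Test $n=\lceil(1+\varepsilon)^2n_0/I\rceil$ units. Accept the lot if their average score exceeds $e_0-z_\alpha\Delta(I+q)/(2z)$.

The plan for Problem B uses scores of the same form and estimates the required quantities from the reference lot. It needs neither the copula nor the marginal distributions.

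## 5. Optimal Plans for an Absolute Specification

In Problem C, the margins and the copula may differ between acceptable and rejectable lots. The parties are free to choose the characteristic $\theta$ written into the contract, so we optimize over this choice as well. We impose no continuity or monotonicity on $\theta$. We consider the number of inspections in §5.1 and the number of units in §5.2.

### 5.1 Minimum Number of Inspections

**Theorem 4.** *Fix $J\ge2$, $d>1$ and $M\ge1$. Problem C admits a valid plan with $M$ prefixed inspections, for some life characteristic $\theta$ and some finite $n$, if and only if*
$$d^{\gamma M}>J .$$

**Proof.** See Appendix F.

This result involves no asymptotics. When $d^{\gamma M}\le J$, no number of test units can make up for the missing inspections.

### 5.2 Minimum Number of Units

For a bounded probability density $w$ with compact support in $(0,1)$, define the weighted geometric mean life
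$$\theta_w(P)=\exp\int_0^1w(v)\log F_T^{-1}(v)\,dv .$$
Let $Q_J=\inf_\theta\limsup_{d\downarrow1}n_C(\theta,d)/n_0$.

**Theorem 5.** *(I) For every $J\ge2$,*
$$\liminf_{d\downarrow1}\ \inf_\theta\frac{n_C(\theta,d)}{n_0}\ge\frac{(\log J)^2}{\pi^2}.$$

*(II) Let $\varepsilon>0$ and $0<\eta<1/2$. Let $w$ be a Lipschitz probability density that vanishes outside $[\eta,1-\eta]$ and satisfies $w(v)\le(1+\varepsilon)/\{\pi\sqrt{v(1-v)}\}$. Then, for every $J\ge2$,*
$$\limsup_{d\downarrow1}\frac{n_C(\theta_w,d)}{n_0}\le\frac{(1+\varepsilon)^2}{\pi^2}\Bigl(\log J+2\log\frac2\eta\Bigr)^2 .$$

*(III) As $J\to\infty$, we have $Q_J\sim(\log J)^2/\pi^2$ and $Q_JI_J\to4$.*

*(IV) If $\theta$ is a quantile of $T$ and $d^\gamma\le J$, no valid plan exists. If $\gamma=1$ and $\theta$ is the mean life, then $\liminf_{d\downarrow1}n_C(\theta,d)/n_0\ge(J-1)^2/(4J)$.*

**Proof.** See Appendix G.

With many modes, the two customary specifications are therefore far from optimal. A geometric mean with slightly trimmed arcsine weights comes arbitrarily close to the asymptotic optimum.

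## 6. Numerical Illustration

For $J=2$, equations (1)–(3) give $(a,b,c)\approx(0.086,\,6.6,\,0.99)$. Table 1 reports rounded values of (5). No proof depends on these values.

**Table 1: Minimum information and worst-case sample-size factor**

| $J$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| $I_J$ | 0.636 | 0.535 | 0.481 | 0.361 |
| $1/I_J$ | 1.57 | 1.87 | 2.08 | 2.77 |

For $d$ near 1, dependence between two ageing modes thus costs at most about 57% more units than the benchmark in Problems A and B. For these values of $J$, the formula $(\log J)^2/(4\pi^2)$ is a poor approximation, and (5) should be used.

Consider now the gamma frailty model of Das et al. (2024), with frailty variance $\nu$. A multiple $U$ of $T^\gamma$ has survival function $(1+\nu u)^{-1/\nu}$. The location score of $\log U$ is $(1+1/\nu)(1-B)-1$, where $B=(1+\nu U)^{-1}$ has the $\mathrm{Beta}(1/\nu,1)$ law. Hence the information is $1/(1+2\nu)$, whatever the number of modes.

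The local sample-size factors for $\nu=0.5$ and $\nu=1$ are therefore 2 and 3. Both exceed $1/I_2$, so no copula joining two Weibull margins of shape $\gamma$ can produce them. They arise because this frailty also turns the margins into heavy-tailed Burr laws. This comparison concerns the limit $d\downarrow1$ with a known nominal law. The tables of Das et al. use fixed $d$ and estimated nuisance parameters.

Their battery example has $\gamma=1.644$, so $d=1.5$ gives $d^\gamma\approx1.95$. By Theorem 4, an absolute specification that is valid over $\mathcal P_J$ needs two inspections for the two pooled causes, and three for the original four causes.

## 7. Conclusion

For ageing failure modes, we have found the exact worst-case effect of dependence on the information for scale. As $d\downarrow1$, it gives the worst-case size of a RASP for a known law or a reference lot. For absolute specifications, we have found the exact minimum number of prefixed inspections, and the minimum sample-size factor as $J\to\infty$.

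Several questions remain open. First, we have not determined $Q_J$ for fixed $J$. Second, our sharp sample sizes concern the limit $d\downarrow1$, and the exact worst case for fixed $d$ is not known. Third, we have not treated cause-specific discrimination ratios or the expected cost of sequential plans.

## Appendix A. Proofs of Lemmas 1 and 2

In all the appendices we take $\gamma=1$. This loses nothing, since we may replace $X_j$, $d$ and $\theta$ by their $\gamma$th powers. We write $F$ for the c.d.f. of $Y=\log T$, and $\mathcal E$ for a standard exponential variable.

**Proof of Lemma 1.** Let $\Lambda=\max_j\Lambda_j$. This function is right-continuous, and $\Lambda(t)/t$ is nondecreasing. Since $\{T\le t\}=\bigcup_j\{X_j\le t\}$,
$$1-e^{-\Lambda(t)}\le F_T(t)\le J(1-e^{-\Lambda(t)}).$$

For $t<s<\tau$, we have $\Lambda(t)\le(t/s)\Lambda(s)\le t/s$. Letting $s\uparrow\tau$ gives $\Lambda(t)\le t/\tau$. Also $\Lambda(\tau)\ge1$, so $\Lambda(t)\ge t/\tau$ for $t\ge\tau$. This proves (i).

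Part (ii) follows from
$$1-F_T(rt)\le e^{-\Lambda(rt)}\le e^{-r\Lambda(t)}\le(1-F_T(t)/J)^r.\qquad\blacksquare$$

We will use the following consequence of (i). For every $r>0$,
$$P(Y\le\log\tau-\ell-r)\le e^{-r},\qquad P(Y>\log\tau+r)\le e^{-r}.\tag{A.1}$$

**Proof of Lemma 2.** (i) The function $G_1=(JG-G_0)/(J-1)$ is a c.d.f., and $G_1\le G_0$. Let $\omega$ be uniform on $(0,1)$, and let $k$ be an independent uniform index. Put $X_k=G_0^{-1}(\omega)$ and $X_j=G_1^{-1}(\omega)$ for $j\ne k$. The resulting law is exchangeable. Its minimum is $X_k$, and each margin is $\{G_0+(J-1)G_1\}/J=G$.

(ii) Let $G_0$ be the given c.d.f., and use bars for survival functions. Set $\overline G(t)=\overline G_0(t)^{t/J}$. Then $-t^{-1}\log\overline G(t)=-J^{-1}\log\overline G_0(t)$ is nondecreasing, and $G\le G_0$.

Suppose that $t<t'$, $t<J$ and $t'\ge1$. Put $p=\max(t,1)/J\in[1/J,1]$. Since the derivative of $x^p$ is at least $p$ on $(0,1]$,
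$$\overline G(t)-\overline G(t')\ge\overline G_0(t)^p-\overline G_0(t')^p\ge\frac{\overline G_0(t)-\overline G_0(t')}{J}.$$
For all other $t<t'$, the right side is zero. Thus $dG_0\le J\,dG$, and (i) applies.

(iii) Let $\overline G(t)$ equal $1$ for $t<1$, $(1-v/J)^t$ for $1\le t<r$, and $0$ for $t\ge r$. This law is IFRA. It has mass $v/J$ at 1 and mass $(1-v/J)^r\ge1-v$ at $r$. Both conditions of (i) follow. $\blacksquare$

## Appendix B. Proof of Lemma 3

**Step 1: a two-parameter family.** Put $V(u)=2u-(u-1)^2=3-(u-2)^2$. Differentiation gives
$$\Theta_c'(u)=\frac{c\,\{V(u)-c^2\}}{u\{c^2+(u-1)^2\}}.$$
Thus $\Theta_c$ decreases from $+\infty$ on $(0,u_-)$, increases on $(u_-,u_+)$, and decreases to $-\infty$ on $(u_+,\infty)$.

For $s\in[\Theta_c(u_-),\Theta_c(u_+)]$, the equation $\Theta_c=s$ therefore has roots $a,u_0,b$ with
$$a\le u_-\le u_0\le u_+\le b,$$
and these depend continuously on $(c,s)$. The pairs $(a,b)$ obtained in this way are exactly the solutions of (1) in the stated range.

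Define $\psi$ by (4). On $[\log a,\log b]$, the argument of the tangent runs from $\arctan\{(a-1)/c\}$ to $\arctan\{(b-1)/c\}$. Hence $\psi$ is continuous and increasing. On this interval, $\psi(y)-(e^y-1)$ has the sign of $s-\Theta_c(e^y)$. It is positive for $a<e^y<u_0$ and negative for $u_0<e^y<b$.

Put
$$R(y)=\exp\int_y^\infty\{\psi(x)-e^x+1\}\,dx,\qquad f=Rg .$$
Then $f$ is positive and continuously differentiable, and $-f'/f=\psi$. As a function of $u=e^y$, the factor $R$ equals a constant $R_0$ on $(0,a]$, decreases on $[a,u_0]$, increases on $[u_0,b]$, and equals 1 on $[b,\infty)$. Moreover,
$$2\psi'-\psi^2=\begin{cases}c^2,&a<e^y<b,\\ V(e^y)\le c^2,&e^y\notin[a,b].\end{cases}\tag{B.1}$$

By (B.1), the derivative of $f(c^2+\psi^2)$ vanishes on the middle interval. Its constant value there is $R_0N_c(a)=N_c(b)$. Hence (2) is equivalent to $R_0=J$, and in that case $f=f_*$.

On the same interval, $(f\psi)'=c^2f-N_c(b)/2$. Integrating shows that, when $R_0=J$, equation (3) is equivalent to $\int f=1$. It remains to find $(c,s)$ with $\int f=1$ and $R_0=J$.

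**Step 2: normalization.** At $s=\Theta_c(u_-)$ we have $a=u_0$, so $R\le1$ and $\int f<1$. At $s=\Theta_c(u_+)$ we have $u_0=b$, so $R\ge1$ and $\int f>1$.

Let $s<\tilde s$, with corresponding roots $\tilde a<a$ and $\tilde b<b$ and score $\tilde\psi$. We compare the two scores on three ranges of $u=e^y$:

- On $[\tilde a,a]$, we have $\tilde\psi\ge u-1=\psi$.
- On $[a,\tilde b]$, we have $\tilde\psi>\psi$, because the tangent is increasing.
- On $[\tilde b,b]$, we have $\tilde\psi=u-1\ge\psi$.

Elsewhere they agree. Hence $\int f$ is strictly increasing in $s$. It is also jointly continuous in $(c,s)$. There is therefore a unique $s(c)$ with $\int f=1$, and $s(c)$ is continuous.

From now on, take $s=s(c)$. Since $R\le\max(R_0,1)$ and $R$ is not identically 1, normalization gives
$$R_0>1,\qquad f\le R_0g,\qquad R_0(1-e^{-a})<1.\tag{B.2}$$

**Step 3: matching $J$.** Integration by parts gives $\int\psi'f=\int\psi^2f$ and $\int y\psi f=1$. By (B.1), $\int\psi^2f\le c^2$. The Cauchy–Schwarz inequality and (B.2) then give
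$$1\le c^2R_0\int y^2g(y)\,dy .$$
Thus $R_0\to\infty$ as $c\downarrow0$.

As $c\uparrow\sqrt3$, we have $u_\pm\to2$ and
$$s\le\Theta_c(u_+)\to\pi/3-\sqrt3\log2<0=\Theta_c(1).$$
Hence $a>1$ for $c$ near $\sqrt3$, and (B.2) gives $R_0<(1-e^{-1})^{-1}<2$. By continuity, $R_0=J$ for some $c$.

**Step 4: the model.** For any solution, (B.2) with $R_0=J\ge2$ gives $a<\log2<1$ and $f_*\le Jg$. By the shape of $R$, the difference $f_*-g$ is nonnegative to the left of some point and nonpositive to its right. Both are probability densities, so $\int_{-\infty}^yf_*\ge\int_{-\infty}^yg$ for all $y$. Lemma 2(i), with $G(t)=1-e^{-t}$, now gives $P_*$. $\blacksquare$

## Appendix C. Proofs of Lemma 4 and Theorem 1

Define
$$D_-(u)=\{c^2-V(u)\}\mathbf 1\{u<a\},\qquad D_+(u)=\{c^2-V(u)\}\mathbf 1\{u>b\}.$$
Both are nonnegative. Since $V$ increases on $(0,2)$ and decreases on $(2,\infty)$, the function $D_-$ is nonincreasing and $D_+$ is nondecreasing. By (B.1), apart from two points,
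$$2\psi'(y)-\psi(y)^2=c^2-D_-(e^y)-D_+(e^y).$$
We have $H'(u)=-\{c^2-V(u)\}e^{-u}$. Using the form of the tails of $f_*$, we obtain
$$I(P_*)=\int(2\psi'-\psi^2)f_*=c^2-J\,ED_-(\mathcal E)-ED_+(\mathcal E)=I_J.\tag{C.1}$$
In particular, $I_J=\int\psi^2f_*>0$.

**Proof of Lemma 4.** Take $h$ so small that $ae^h<1<be^{-h}$, and put $\widetilde U=e^{\widetilde Y}$. Lemma 1(i) gives
$$P(\widetilde U<u)\le J\,P(e^{-h}\mathcal E<u)\quad(u\le a),\qquad P(\widetilde U>u)\le P(e^h\mathcal E>u)\quad(u\ge b).$$

For $x>0$, a nonempty set $\{D_->x\}$ is an interval $(0,u)$ with $u\le a$. The set $\{D_+>x\}$ is an interval $(u,\infty)$ with $u\ge b$. Integrating over $x$ gives
$$ED_-(\widetilde U)+ED_+(\widetilde U)\le J\,ED_-(e^{-h}\mathcal E)+ED_+(e^h\mathcal E).$$
By dominated convergence and (C.1), the right side tends to $c^2-I_J$ as $h\downarrow0$. Fix $h$ so that it is at most $c^2-I_J+\varepsilon/2$.

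Now let $e^{-K}<a$ and $e^K>b$. For $|y|>K$, we have $\psi_K'=0$, $\psi'=e^y$ and $|\psi_K|\le|\psi|$. Hence, apart from four points,
$$2\psi_K'-\psi_K^2\ge2\psi'-\psi^2-2e^y\mathbf 1\{|y|>K\}.$$
Finally,
$$E\bigl[\widetilde U\,\mathbf 1\{|\widetilde Y|>K\}\bigr]\le e^{-K}+E\bigl[e^h\mathcal E\,\mathbf 1\{e^h\mathcal E>e^K\}\bigr],$$
which is at most $\varepsilon/4$ for large $K$. Combining these bounds proves the lemma. $\blacksquare$

**Proof of Theorem 1.** Suppose that $I(P)<\infty$, and rescale so that $\tau(P)=1$. Then $f'$ is integrable and $f$ vanishes at $\pm\infty$. For a bounded Lipschitz function $\varphi$, expanding $\int(\varphi+f'/f)^2f\ge0$ and integrating by parts gives
$$I(P)\ge E[2\varphi'(Y)-\varphi(Y)^2].\tag{C.2}$$
Lemma 4 with $\widetilde Y=Y$ yields $I(P)\ge I_J-\varepsilon$ for every $\varepsilon>0$. Equality for $P_*$ is (C.1). $\blacksquare$

## Appendix D. Proof of Theorem 2

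**Proof of part (I).** The density $(2/\ell)\sin^2(\pi y/\ell)$ on $[0,\ell]$ has information $4\pi^2/\ell^2$. By Lemma 2(ii), it is the density of $Y$ for some member of $\mathcal P_J$. Hence $I_J\le4\pi^2/\ell^2$.

For the reverse bound, fix $0<\varepsilon<1$ and $r>0$, and put $k=2\pi(1-\varepsilon)/(\ell+2r)$. Let $\varphi(y)=k\tan\{k(y+\ell/2)/2\}$ on $[-\ell-r,r]$, extended continuously by constants. Then $2\varphi'-\varphi^2$ equals $k^2$ inside this interval and $-k^2\cot^2(\pi\varepsilon/2)$ outside it. Applying (C.2) and (A.1) to $P_*$ gives
$$I_J\ge k^2\left\{1-\frac{2e^{-r}}{\sin^2(\pi\varepsilon/2)}\right\}.$$
Let $J\to\infty$, then $r\to\infty$, and then $\varepsilon\downarrow0$. This gives $\liminf\ell^2I_J\ge4\pi^2$. $\blacksquare$

**Proof of part (II).** For large $J$, put $\varepsilon=\ell^{-2}$ and $\lambda=\log(\varepsilon J)$, so that $\lambda\sim\ell$. Let $\log Z$ have density $(2/\lambda)\sin^2(\pi x/\lambda)$ on $[0,\lambda]$. Then $1\le Z\le\varepsilon J$.

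Let $A(s)=-\log Ee^{-sZ}$ and $X_j=A(\mathcal E_j/Z)$, where $\mathcal E_1,\dots,\mathcal E_J$ are standard exponential and all these variables and $Z$ are independent. Given $Z$, the $X_j$ are independent with cumulative hazard $ZA^{-1}(t)$. This is a shared frailty model, and each $X_j$ is unconditionally standard exponential.

We have $T=A(S)$, where $S=\mathcal E/(JZ)$ and $\mathcal E=J\min_j\mathcal E_j$. Thus $Y=\phi(\log S)$ with $\phi(x)=\log A(e^x)$.

The derivatives $A'$ and $-A''$ are the mean and variance of $Z$ under exponential tilting. Hence $0\le-A''\le\varepsilon JA'$. It follows that
$$A'(s)\ge A'(0)e^{-\varepsilon Js},\qquad sA'(s)\le A(s)\le sA'(0).$$
At $x=\log s$, we therefore have
$$e^{-\varepsilon Js}\le\phi'=\frac{sA'}{A}\le1,\qquad\left|\frac{\phi''}{\phi'}\right|=\left|1-\phi'+\frac{sA''}{A'}\right|\le\varepsilon Js .$$

Let $\rho$ be the location score of $-\log Z$, so that $E\rho^2=4\pi^2/\lambda^2$. The score of the independent sum $\log S=\log(\mathcal E/J)-\log Z$ is $E[\rho\mid S]$. By a change of variable, the score of $Y$ is $\{E[\rho\mid S]+\phi''/\phi'\}/\phi'$.

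Since $\varepsilon JS\le\varepsilon\mathcal E$, the conditional Jensen inequality gives
$$\sqrt{I(P^{(J)})}\le\|e^{\varepsilon\mathcal E}\rho\|_2+\|\varepsilon\mathcal Ee^{\varepsilon\mathcal E}\|_2=\frac{2\pi}{\lambda\sqrt{1-2\varepsilon}}+O(\varepsilon)\sim\frac{2\pi}{\ell}.$$
Theorem 1 and part (I) complete the proof. $\blacksquare$

## Appendix E. Proof of Theorem 3

We use two standard facts.

**(F1)** Let $\{\mathbb Q_\delta\}$ be differentiable in quadratic mean at $\delta=0$, with information $I>0$. Suppose that tests based on $n(\delta)$ independent observations have error probabilities at most $\alpha$ under $\mathbb Q_0$ and at most $\beta$ under $\mathbb Q_\delta$. Then $\liminf_{\delta\to0}n(\delta)\delta^2I\ge z^2$. This is the local asymptotic power bound (van der Vaart, 1998, Theorem 15.4). It applies to a location family whose density is positive and continuously differentiable with finite information (ibid., Lemma 7.6).

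**(F2)** For each $n$, let $\xi_1,\dots,\xi_n$ be i.i.d., centred and bounded by a constant independent of $n$. Suppose that their variance is at most $\sigma_n^2+o(1)$, where $\sigma_n$ is bounded away from $0$ and $\infty$. Then, for $x>0$,
$$\limsup_nP\Bigl(n^{-1/2}\sum_i\xi_i\ge x\sigma_n\Bigr)\le1-\Phi(x).$$
This follows from Lindeberg's theorem along subsequences on which the variance and $\sigma_n$ converge. If the limiting variance is zero, Chebyshev's inequality applies instead. Since the law may vary with $n$, the bound is uniform over laws.

**Lower bounds.** PIC-I data are a randomized function of the complete observations $(T_i,C_i)$. Under rescalings of $P_*$, the causes carry no information.

For Problem A, apply (F1) to the location family of $f_*$ with $\delta=-\Delta$. This gives $\liminf n_A(P_*,d)/n_0\ge1/I_J$.

For Problem B, rescale $P_*$ so that $\tau$ is interior to $[\tau_-,\tau_+]$. Let $Y_1,Y_2$ be independent log-lifetimes from this model. The family of laws of $(Y_1+\delta,Y_2-\delta)$ has information $2I_J$. The value $\delta=0$ belongs to $H_0$, and $\delta=\Delta/2$ belongs to $H_A$ for small $\Delta$. By (F1), $\liminf n_B(d)/(2n_0)\ge1/I_J$.

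**Upper bound for Problem A.** Rescale so that $\tau(P)=1$, and use the notation of Algorithm 1. Let $[y]_x$ be the first point of $x+h\mathbb Z$ that is at least $y$. The score of a unit is $\chi(Y)$, where $\chi(y)=\psi_K([y]_x)$. It is determined by at most $2K/h+2$ inspections. Put
$$\mu=\frac{E[\chi(Y)-\chi(Y-\Delta)]}{\Delta},\qquad q=E\chi(Y)^2,$$
where expectations are under $P$.

We first show that a suitable phase exists. Let $\omega,\omega'$ be independent uniform variables on $(0,1)$, independent of $Y$. If $x$ is uniform on $[0,h)$, then $[y]_x$ has the law of $y+h\omega'$ for each $y$. Put $\widetilde Y=Y+h\omega'-\Delta\omega$. The averages of $\mu$ and $q$ over $x$ are then
$$E\psi_K'(\widetilde Y)\qquad\text{and}\qquad E\psi_K(\widetilde Y)^2+O(\Delta),$$
uniformly in $P$. For $\Delta\le h$ we have $|\widetilde Y-Y|\le h$. By Lemma 4, for all small $\Delta$ and every $P$, some phase satisfies $2\mu-q\ge I$.

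Fix such a phase and put $\sigma=(I+q)/(2\sqrt I)$. Then $\sigma$ is bounded above, and
$$\sigma\ge\max(\sqrt q,\sqrt I/2),\qquad\mu\ge\sqrt I\,\sigma,\qquad\sqrt{nI}\,\Delta\ge(1+\varepsilon)z .$$
The acceptance limit is $e_0-(z_\alpha/z)\Delta\sqrt I\,\sigma$. It lies at least $(1+\varepsilon)z_\alpha\sigma/\sqrt n$ below $e_0$. It also lies at least $(1+\varepsilon)z_\beta\sigma/\sqrt n$ above $e_1=e_0-\Delta\mu$.

Under $H_0$, the score has variance at most $q\le\sigma^2$. By (F2), the limiting producer's risk is at most $1-\Phi((1+\varepsilon)z_\alpha)<\alpha$.

Under $H_A$, the variance is at most $q+2\|\psi_K\|_\infty\Delta\mu$, because $\chi$ is nondecreasing. There are two cases.

- If $\mu\le\Delta^{-1/2}$, this variance is at most $\sigma^2+o(1)$. By (F2), the limiting consumer's risk is less than $\beta$.
- If $\mu>\Delta^{-1/2}$, the acceptance limit exceeds $e_1$ by at least $\Delta^{1/2}-O(\Delta)$. The average score has variance $O(\Delta^2)$, so the risk tends to zero.

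All these bounds are uniform in $P$. Letting $\varepsilon\downarrow0$ gives the upper bound.

**Upper bound for Problem B.** Take $\varepsilon,K,h$ as before. Choose finitely many points $s_k$ so that every point of $[\log\tau_-,\log\tau_+]$ is within $h/2$ of one of them. Let $\Delta\le\min(h/2,1)$. Inspect both lots at the log-times in
$$\Delta\mathbb Z\cap[\min_ks_k-K-2,\ \max_ks_k+K+2].$$

Let $[y]$ be the first point of $\Delta\mathbb Z$ that is at least $y$, and define
$$\chi_k(y)=\psi_K([y]-s_k),\qquad\zeta_k(y)=\frac{2\{\chi_k(y)-\chi_k(y-\Delta)\}}{\Delta}-\chi_k(y)^2 .$$
Since $[y-\Delta]=[y]-\Delta$, both functions are determined by the inspection interval containing $y$. They are also bounded uniformly in $\Delta$.

Take $s_k$ within $h/2$ of $\log\tau(P)$, and put $\widetilde Y=[Y]-\Delta\omega-s_k$. Then $|\widetilde Y-\log(T/\tau(P))|\le h$. For small $\Delta$, Lemma 4 gives
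$$E\zeta_k(Y)=E[2\psi_K'(\widetilde Y)-\psi_K(\widetilde Y)^2]+O(\Delta)\ge I_J-2\varepsilon .$$

Now put $I=I_J-3\varepsilon$ and $n=\lceil2(1+\varepsilon)^2n_0/I\rceil$. Set aside the data from $\lceil\sqrt n\rceil$ reference units. Use them to select the index $k$ with the largest sample mean of $\zeta_k$, and to compute the sample mean $\hat q$ of $\chi_k^2$. By Chebyshev's inequality, the selected score satisfies $2\mu-q\ge I$ with probability tending to 1, and $\hat q-q\to0$ in probability. Both statements are uniform in $P$.

Pair each remaining reference unit with a submitted unit. Accept the lot if the average score difference, submitted minus reference, exceeds $-z_\alpha\Delta(I+\hat q)/(2z)$.

Conditionally on the data set aside, the differences are i.i.d. and bounded. Their mean is 0 under $H_0$ and $-\Delta\mu$ under $H_A$. Their variance is at most $2q+O(\Delta)$, because $\mu$ is now bounded. The number of pairs is $(1+o(1))n$. The calculation for Problem A, with $\sqrt2\,\sigma$ in (F2), gives limiting risks strictly below $\alpha$ and $\beta$. Letting $\varepsilon\downarrow0$ completes the proof. $\blacksquare$

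## Appendix F. Proof of Theorem 4

The condition of the theorem is $M\Delta>\ell$.

**Sufficiency.** We may take $\theta_0=1$. Choose $h<\Delta$ with $r=e^{Mh}>J$. The function $1-(1-x/J)^r$ has derivative $r/J>1$ at zero. Hence there are $v\in(0,1/2)$ and $\kappa\in(0,1]$ such that
$$1-(1-x/J)^r\ge(1+\kappa)x\qquad(0\le x\le2v).\tag{F.1}$$

Define
$$S(s)=\sum_{i=0}^{M-1}F(s+ih),\qquad\log\theta(P)=\inf\{s:S(s)>v\}.$$
The function $S$ is nondecreasing, with limits $0$ and $M$. Thus $\theta$ is a life characteristic. Put $\delta=\kappa v/(2M)$. We claim that
$$S(s)>v\quad\Longrightarrow\quad S(s+h)\ge v+\delta.\tag{F.2}$$

Indeed, $S(s+h)-S(s)=F(s+Mh)-F(s)$, and there are three cases.

- If $F(s)>2v$, then $S(s+h)>2v\ge v+\delta$.
- If $v/(2M)\le F(s)\le2v$, Lemma 1(ii) and (F.1) show that the increment is at least $\kappa F(s)\ge\delta$.
- If $F(s)<v/(2M)$, then $F(s+Mh)\ge S(s)/M>v/M$, so the increment exceeds $v/(2M)\ge\delta$.

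Choose $s_0$ with $h-\Delta<s_0<0$. Under $H_0$, we have $s_0<\log\theta$, so $S(s_0)\le v$. Under $H_A$, we have $s_0-h>\log\theta$, so (F.2) gives $S(s_0)\ge v+\delta$.

Inspect at the log-times $s_0+ih$, for $0\le i<M$. Give each unit the score $\sum_i\mathbf 1\{Y\le s_0+ih\}$, which lies in $[0,M]$ and has mean $S(s_0)$. Reject the lot if the average score exceeds $v+\delta/2$. By Hoeffding's inequality, both risks are at most $\exp\{-n\delta^2/(2M^2)\}$. The plan is therefore valid for large $n$.

**Necessity.** Suppose that $M\Delta\le\ell$. Suppose also that, for some $\theta$, a valid plan has $n$ units and log-inspection times $y_1,\dots,y_M$. By equivariance, there is a $y_*$ such that the constant lifetime $e^{y_*}$ has characteristic $\theta_0$.

Let $A=\bigcup_i(y_i,y_i+\Delta]$. If $y\notin A$, then $y$ and $y-\Delta$ lie in the same inspection interval.

For each $\eta>0$, there are points $y<y_*\le y'$ outside $A$ with $y'-y\le\ell+\eta$. If $y_*\notin A$, take $y'=y_*$ and $y$ slightly smaller. Otherwise, the component of $A$ containing $y_*$ is an interval $(y_-,y_+]$ of length at most $M\Delta\le\ell$. In that case, take $y=y_-$ and $y'$ slightly larger than $y_+$.

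Fix an integer $N>n/(1-\alpha-\beta)$. Since $J\ge2$, we have $(1-v/J)^J>1-v$ for $0<v\le1$. For small enough $\eta$, Lemma 2(iii) and rescaling therefore give exchangeable models $P_0,\dots,P_N\in\mathcal P_J$ with
$$P_k(Y=y)=k/N,\qquad P_k(Y=y')=1-k/N .$$

Since $\theta(P_0)\ge\theta_0>\theta(P_N)$, some $k$ satisfies $\theta(P_k)\ge\theta_0>\theta(P_{k+1})$. Then $P_k$ belongs to $H_0$ and $d^{-1}P_{k+1}$ belongs to $H_A$.

Because $y,y'\notin A$, the inspection interval and cause of a unit have the same joint law under $d^{-1}P_{k+1}$ as under $P_{k+1}$. This law is within total variation distance $1/N$ of its counterpart under $P_k$. The PIC-I data are a randomized function of the $n$ intervals and causes. Hence the two acceptance probabilities differ by at most $n/N<1-\alpha-\beta$, which contradicts validity. $\blacksquare$

## Appendix G. Proof of Theorem 5

Call two models *$n$-close* if no test based on $n$ complete observations separates them with risks $(\alpha,\beta)$, in either order. If a valid plan with at most $n$ units exists for $\theta$, then
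$$|\log\theta(P)-\log\theta(P')|<\Delta\quad\text{whenever }P,P'\in\mathcal P_J\text{ are }n\text{-close}.\tag{G.1}$$
Otherwise, a common rescaling would put one model in $H_0$ and the other in $H_A$. Rescaling preserves closeness, so this is impossible.

**Proof of part (I).** For $0\le\varphi\le\pi/2$, let $P_\varphi$ be an exchangeable member of $\mathcal P_J$ with
$$P_\varphi(T=J)=\sin^2\varphi,\qquad P_\varphi(T=1)=\cos^2\varphi .$$
It exists by Lemma 2(ii). Tests between these models reduce to tests between binomial laws. Fix a small $\varepsilon>0$ and $0<\kappa<1-\alpha-\beta$. We use two criteria for closeness.

First, the Hellinger affinity of single observations is $\cos(\varphi-\varphi')$. The total variation distance for $n$ observations is therefore at most
$$\{1-\cos^{2n}(\varphi-\varphi')\}^{1/2}\le\sqrt n\,|\varphi-\varphi'|.$$
Thus $P_\varphi$ and $P_{\varphi'}$ are $n$-close if $|\varphi-\varphi'|\le\kappa/\sqrt n$.

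Second, let $\varphi,\varphi'\in[\varepsilon,\pi/2-\varepsilon]$ with $|\varphi-\varphi'|\le(1-\varepsilon)z/(2\sqrt n)$. The binomial means differ by at most $(1-\varepsilon)z+o(1)$ standard deviations, and the ratio of the variances tends to 1. By the Neyman–Pearson lemma and the Berry–Esseen theorem, the power at level $\alpha$ is at most $\Phi((1-\varepsilon)z-z_\alpha)+o(1)$, uniformly over such pairs. Since $\Phi((1-\varepsilon)z-z_\alpha)<1-\beta$, the models are $n$-close for all $n\ge n_1(\varepsilon)$.

For $n\ge n_1$, we can therefore pass from $P_0$ to $P_{\pi/2}$ in at most
$$\sqrt n\left\{\frac{\pi}{(1-\varepsilon)z}+\frac{2\varepsilon}{\kappa}\right\}+3$$
steps between $n$-close models. By equivariance, $\log\theta(P_{\pi/2})-\log\theta(P_0)=\ell$. If $n_C(\theta,d)$ is finite, take $n=\max\{n_C(\theta,d),n_1\}$ and sum (G.1) over the steps. This gives
$$\ell\le\Delta\sqrt n\left\{\frac{\pi}{(1-\varepsilon)z}+\frac{2\varepsilon}{\kappa}\right\}+3\Delta .$$
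The constants do not depend on $\theta$. Letting $\Delta\downarrow0$ and then $\varepsilon\downarrow0$ proves (I). $\blacksquare$

**Proof of part (II).** Take $\theta_0=1$, and put $W(v)=\int_0^vw$. For any c.d.f. $G$, let
$$m(G)=\int_0^1w(v)G^{-1}(v)\,dv,$$
which is the mean of the distribution $W\circ G$. Thus $\log\theta_w(P)=m(F)$.

Put $\lambda=\ell+2\log(2/\eta)$. By (A.1), there is a closed interval $B$ of length $\lambda$ such that $F\le\eta/2$ to its left and $F\ge1-\eta/2$ to its right. Hence $W\circ F$ is supported in $B$, and $m(F)\in B$.

Inspect on a grid of log-times with mesh $\Delta^2$ that covers $[-\lambda-2,\lambda+2]$. Record each unit at the first inspection at which it is found failed, and record survivors at the last inspection. Let $\hat m$ be $m$ applied to the empirical c.d.f. of the recorded values. Accept the lot if $\hat m>-\Delta z_\alpha/z$.

The statistic $\hat m$ is nondecreasing in each lifetime, and $\mathcal P_J$ is closed under rescaling. It therefore suffices to bound the producer's risk when $m(F)=0$ and the consumer's risk when $m(F)=-\Delta$. In both cases, $B\subset[-\lambda-1,\lambda]$ for $\Delta\le1$.

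Let $F_n$ be the empirical c.d.f. of the exact log-lifetimes. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|F_n-F\|_\infty=O_P(n^{-1/2})$ uniformly in $F$. When $\|F_n-F\|_\infty\le\eta/2$, the distribution $W\circ F_n$ is also supported in $B$, so $|\hat m-m(F_n)|\le\Delta^2$. Since $w$ is Lipschitz, on the same event
$$\begin{aligned}m(F_n)-m(F)&=-\int_B\{W(F_n)-W(F)\}\,dy\\&=-\int_Bw(F)(F_n-F)\,dy+O(\|F_n-F\|_\infty^2).\end{aligned}$$

The last integral is an average of i.i.d. centred variables bounded by $\lambda\|w\|_\infty$. By Minkowski's inequality, each has standard deviation at most
$$\int_Bw(F)\sqrt{F(1-F)}\,dy\le\frac{(1+\varepsilon)\lambda}{\pi}=:\sigma .$$

Fix $\rho>1$ and take $n=\lceil\rho^2\sigma^2n_0\rceil$. The rounding error and the quadratic remainder are both $o_P(n^{-1/2})$, uniformly in $F$. By (F2), the limiting risks are at most $1-\Phi(\rho z_\alpha)<\alpha$ and $1-\Phi(\rho z_\beta)<\beta$. Letting $\rho\downarrow1$ proves (II). $\blacksquare$

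**Proof of part (III).** The function $1/\{\pi\sqrt{v(1-v)}\}$ integrates to 1 on $(0,1)$. Given $\varepsilon>0$, multiply it by a Lipschitz cutoff with values in $[0,1]$ that vanishes near both endpoints and retains mass at least $1/(1+\varepsilon)$. Normalizing gives a density $w$ as in (II), with $\eta$ independent of $J$. Parts (I) and (II) then give $Q_J\sim\ell^2/\pi^2$. Theorem 2(I) gives $Q_JI_J\to4$. $\blacksquare$

**Proof of part (IV).** Use the exchangeable models with mass $v$ at $T=1$ and mass $1-v$ at $T=J$.

The $p$-quantile is $1$ when $v=p$ and $J$ when $v<p$. For any $n$, these two models are $n$-close when $v$ is near enough to $p$. If $\Delta\le\ell$, this contradicts (G.1).

For the mean life, take $v_0=J/(J+1)$ and rescale so that this model has mean $\theta_0$. Before rescaling, its mean is $2J/(J+1)$. Dividing the mean by $d$ corresponds to increasing $v_0$ by $\delta\sim2J\Delta/(J^2-1)$. The Bernoulli information at $v_0$ is $(J+1)^2/J$. By (F1),
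$$\liminf_{d\downarrow1}\ n_C(\theta,d)\,\frac{4J\Delta^2}{(J-1)^2}\ge z^2,$$
which is the stated bound. $\blacksquare$
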